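# A Short Proof That Combinations of Linear Classifiers Are Hard to Evade

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attacker who can query a classifier would like to find a cheap instance that it labels as innocent. Stevens and Lowd proved that, with binary features, coming within a constant factor of the minimum Hamming cost takes exponentially many queries against disjunctions or conjunctions of linear classifiers. In this paper, we replace their two constructions with one short argument: in either class, two components can make the attacker's starting instance and any one other instance the only negative ones. The argument also gives the exact worst-case number of queries. We then recover their refinement to conjunctions whose weights have consistent signs, and show that it has no counterpart for disjunctions with a fixed number of components.

**Keywords:** Adversarial machine learning; membership queries; lower bounds

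## 1. INTRODUCTION

A spam filter reveals a little about itself every time it accepts or blocks a message. A spammer can use these responses to search for a message that gets through with few alterations. The number of trials this takes is one measure of the filter's security.

Lowd and Meek [5] formalized this problem as adversarial classifier reverse engineering (ACRE). They showed that, against a linear classifier with binary features, polynomially many queries suffice to come within a factor of two of the minimum Hamming cost. Nelson et al. [6] gave efficient attacks for continuous features and $L_1$ costs whenever one of the two classes is convex. Stevens and Lowd [7] showed that convexity is not enough with binary features. Their main result [7, Theorems 1 and 2] is that neither disjunctions nor conjunctions of linear classifiers are ACRE $k$-learnable for any constant $k$.

Their proof, the only one we know of for both classes, treats the two separately. For disjunctions on $n$ features, it balances weights across three groups of features and $n/2k$ components. For conjunctions, it masks one component with another and estimates the fraction of guesses that get past the mask.

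In this paper, we prove both statements at once. We show the attacker a classifier with a single negative instance, and observe that any instance left unqueried could have been a second one. The attacker must therefore query every cheap instance. This requires no groups of features, no balancing of weights, and no estimate of what a query reveals. It also reduces the number of components in the disjunction to two and makes both bounds exact.

We begin with the definitions, and give the whole proof of the main result in Section 3.1. Section 4, on which that proof does not depend, treats weights with consistent signs. We do not revisit the attacks in [7] on components with disjoint features.

## 2. ACRE LEARNING

We use the model of [5, 7]. An *instance* is a vector $\mathbf{x}\in\{0,1\}^n$, and $|\mathbf{x}|$ is its number of ones. We write $\mathbf{0}$ and $\mathbf{1}$ for the all-zeros and all-ones vectors. A *classifier* labels each instance positive (malicious) or negative (innocent). A *linear classifier* with weights $\mathbf{w}$ and threshold $T$ labels $\mathbf{x}$ negative exactly when $\mathbf{w}\cdot\mathbf{x}<T$.

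The Hamming distance from $\mathbf{x}$ to a fixed instance $\mathbf{u}$ is

$$d(\mathbf{x},\mathbf{u})=\sum_{i:\,u_i=0}x_i+\sum_{i:\,u_i=1}(1-x_i),$$

which is an affine function of $\mathbf{x}$. The *cost* of $\mathbf{x}$ is its distance from the attacker's ideal instance $\mathbf{x}^a$. For $k\ge1$, a *$k$-IMAC* is a negative instance whose cost is at most $k$ times that of the cheapest negative instance.

The attacker is given $\mathbf{x}^a$ and one negative instance $\mathbf{x}^-$, and may adaptively query the labels of any instances. A class of classifiers is *ACRE $k$-learnable* if some attacker always finds a $k$-IMAC with a number of queries polynomial in the size of the problem's representation. Every classifier in our lower bounds has two components with integer parameters of magnitude $O(n)$. All of them can be encoded with a common length of $O(n\log n)$ bits, so an exponential bound in $n$ rules out learnability.

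## 3. EVADING CONVEX POLYTOPES

**Definition.** A *disjunction* of linear classifiers is positive when at least one of its components is positive. A *conjunction* is positive when all of them are.

We specify each component by an integer linear inequality that describes its negative instances. The inequality $\mathbf{w}\cdot\mathbf{x}\le b$ corresponds to the threshold $T=b+1$. An instance is thus negative in a disjunction when it satisfies *all* of the inequalities, and negative in a conjunction when it satisfies *at least one*.

The ingredients of our proof are standard. Hiding one point from a learner is the classical membership-query argument found in Angluin [1]. The use of Hamming distance to cut off one vertex of the cube is folklore, and appears, for example, in Hanneke et al. [4, Proposition 1.7]. Letting a binary variable switch between two constraints is the "big-$M$" device of integer programming [8]. Our observation is that one of the existing features can serve as the switch, so that the classical argument applies to both classes.

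Related bounds are known for monotone Boolean functions. Gupta and Manoj [3] show that finding a shortest certificate essentially requires exhaustive search, and Esmer et al. [2] analyze approximate minimization with a membership oracle. The hard functions in [3] are unions of two half-spaces, so this line of work bears on conjunctions. It does not address disjunctions, where the negative class must be convex.

### 3.1 Hardness Results for Convex Polytopes

**Theorem 1.** *Let $k\ge1$. Any attacker that always finds a $k$-IMAC for disjunctions of two linear classifiers makes, in the worst case, at least*

$$N=\sum_{0\le j<n/k}\binom nj\;\ge\;2^{\,n/k-1}$$

*queries. The same holds for conjunctions of two linear classifiers. In particular, neither class is ACRE $k$-learnable for any constant $k$.*

**Proof.** Let $\mathbf{x}^a=\mathbf{0}$ and $\mathbf{x}^-=\mathbf{1}$. Run the attacker on the classifier whose two components are both $d(\mathbf{x},\mathbf{1})\le0$. The only negative instance is $\mathbf{1}$, so the attacker returns $\mathbf{1}$.

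Suppose that some $\mathbf{s}$ with $|\mathbf{s}|<n/k$ is never queried in this run. Choose a feature $p$ with $s_p=0$, and consider the classifier whose negative instances are given by

$$
\begin{array}{llcl}
\text{for conjunctions:} & d(\mathbf{x},\mathbf{s})\le 0 & \text{or} & d(\mathbf{x},\mathbf{1})\le 0,\\[2pt]
\text{for disjunctions:} & d(\mathbf{x},\mathbf{s})\le n\,x_p & \text{and} & d(\mathbf{x},\mathbf{1})\le n\,(1-x_p).
\end{array}
$$

In both cases the negative instances are exactly $\mathbf{s}$ and $\mathbf{1}$. This is immediate for the first line. Since no distance exceeds $n$, the second line says $\mathbf{x}=\mathbf{s}$ when $x_p=0$, and $\mathbf{x}=\mathbf{1}$ when $x_p=1$.

The new classifier differs from the old one only at $\mathbf{s}$. The attacker therefore receives the same answers and again returns $\mathbf{1}$. But $\mathbf{1}$ has cost $n>k|\mathbf{s}|$, so it is not a $k$-IMAC, a contradiction.

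Hence all $N$ instances with $|\mathbf{s}|<n/k$ are queried. These include every instance supported on the first $\lceil n/k\rceil-1$ features, so $N\ge2^{n/k-1}$. □

This completes the proof of Theorems 1 and 2 of [7]. We add three remarks.

*The bound is exact.* Against any classifier, an attacker can query the $N$ instances of cost less than $n/k$ and return the cheapest negative one. If there is none, then $\mathbf{x}^-$, which costs at most $n$, is a $k$-IMAC. If $\mathbf{x}^a$ is promised to be positive, both bounds become $N-1$.

*The bound implies the earlier ones.* The bounds in [7] are $\binom{n/2-1}{n/2k}$ for disjunctions and $(2k/e)^{n/8k}$ for conjunctions. They are at most $\binom{n}{n/2k}$ and $\binom{n}{n/8k}$, respectively, and each of these is a single term of $N$.

*Randomization saves at most a constant factor.* Suppose the attacker succeeds with probability at least $2/3$. It returns $\mathbf{1}$ with probability at least $2/3$ on the first classifier and at most $1/3$ on the second. With the same random bits, the two runs agree unless $\mathbf{s}$ is queried. Each $\mathbf{s}$ is therefore queried in the first run with probability at least $1/3$, and the expected number of queries is at least $N/3$.

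## 4. CONSISTENT SIGNS

**Definition.** An ensemble of linear classifiers has *consistent signs* if no feature has a positive weight in one component and a negative weight in another.

The conjunction built by Stevens and Lowd has two properties beyond the statement of their theorem: its signs are consistent, and $\mathbf{x}^-$ is negative in both components. They ask what hardness is possible for disjunctions with few components and consistent signs. We take the two classes in turn.

### 4.1 Evading Conjunctions

To retain both properties, we repeat the proof of Theorem 1 with a Hamming ball in place of the hidden point. The idea of masking one component with the other comes from [7], and the final step is a covering count, as in [2].

**Theorem 2.** *Let $k$ and $t$ be positive integers, and let $n=8kt$. Finding a $k$-IMAC for conjunctions of two linear classifiers requires at least $(2k-1)^{n/8k}$ queries in the worst case, even if the signs are consistent and $\mathbf{x}^-$ is negative in both components.*

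**Proof.** Write $\mathbf{x}=(\mathbf{y},\mathbf{z})$, with $4kt$ features in each half. Let $\mathbf{x}^a=(\mathbf{0},\mathbf{0})$ and $\mathbf{x}^-=(\mathbf{1},\mathbf{0})$. For each $\mathbf{s}\in\{0,1\}^{4kt}$ with $|\mathbf{s}|\le2t$, let $c_{\mathbf{s}}$ be negative when

$$|\mathbf{y}|\ge 2kt+1\qquad\text{or}\qquad 2k\,d(\mathbf{z},\mathbf{s})\le|\mathbf{y}|.$$

Both inequalities hold at $\mathbf{x}^-$. The signs are consistent, since the features of $\mathbf{y}$ have weight $-1$ in both components and those of $\mathbf{z}$ appear only in the second.

Run the attacker on two copies of the first component. Its output costs more than $2kt$. This is not a $k$-IMAC for any $c_{\mathbf{s}}$, because $(\mathbf{0},\mathbf{s})$ is negative in $c_{\mathbf{s}}$ and costs at most $2t$. So each $c_{\mathbf{s}}$ must disagree with the answer to some query $(\mathbf{y},\mathbf{z})$ in this run. That query satisfies the second inequality but not the first, which gives $d(\mathbf{z},\mathbf{s})\le t$.

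The balls of radius $t$ around the queried vectors $\mathbf{z}$ therefore cover a ball of radius $2t$. Hence the number of queries is at least

$$\sum_{j=0}^{2t}\binom{4kt}{j}\Bigg/\sum_{j=0}^{t}\binom{4kt}{j}\;\ge\;(2k-1)^t.$$

For the inequality, note that consecutive terms of the numerator have ratio $(4kt-j)/(j+1)\ge2k-1$. Its term $j+t$ is thus at least $(2k-1)^t$ times term $j$ of the denominator. □

This bound exceeds the $(2k/e)^{n/8k}$ of [7]. It is exponential for every integer $k\ge2$, and it rules out every constant factor, since a $k$-IMAC remains one when $k$ is increased.

### 4.2 Evading Disjunctions

The disjunction in Theorem 1 uses inconsistent signs. We now show that, for a fixed number of components and large $k$, this cannot be avoided. The attack is the local search of Lowd and Meek [5] with larger exchanges, and the case $C=1$ is their result.

**Theorem 3.** *For each fixed $C$, disjunctions of $C$ linear classifiers with consistent signs are ACRE $C(C+1)$-learnable.*

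**Proof.** Start at $\mathbf{x}^-$, and move to a cheaper negative instance within Hamming distance $2C+1$ for as long as one exists. There are at most $n$ moves, so this takes $O(n^{2C+2})$ queries.

Identify an instance with its set of *changes*, the features on which it differs from $\mathbf{x}^a$. Let $g_j(i)$ be the amount by which change $i$ lowers the weighted sum of component $j$, and let $g_j(X)=\sum_{i\in X}g_j(i)$. There are constants $\theta_j$ such that $X$ is negative exactly when $g_j(X)>\theta_j$ for all $j$.

Let $Y$ be the final instance and let $Z$ be a cheapest negative instance. If $g_j(i)<0$ for some $j$, then consistent signs give $g_j(i)\le0$ for all $j$, so $i$ can be dropped from any negative instance. Hence every $g_j$ is nonnegative on the changes in $Y\cup Z$.

Put $P=Y\setminus Z$, $Q=Z\setminus Y$, and $q=|Q|$. It suffices to show that $|P|\le C(C+1)q$. If $q=0$, then $Z\subseteq Y$ and any change in $P$ could be dropped from $Y$, so $P$ is empty.

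Suppose that $q\ge1$ and $|P|>C(C+1)q$. Choose $Cq$ disjoint blocks of size $C+1$ in $P$. For each $j$, fewer than $q$ blocks have $g_j$-value greater than $g_j(P)/q$. So some block $A$ satisfies $g_j(A)\le g_j(P)/q$ for all $j$. Form $B\subseteq Q$ by taking, for each $j$, one change in $Q$ that maximizes $g_j$. Then $|B|\le C$ and $g_j(B)\ge g_j(Q)/q$. For every $j$,

$$g_j\big((Y\setminus A)\cup B\big)\;\ge\; g_j(Y)+\frac{g_j(Q)-g_j(P)}{q}\;=\;\Big(1-\frac1q\Big)g_j(Y)+\frac1q\,g_j(Z)\;>\;\theta_j.$$

Thus $(Y\setminus A)\cup B$ is negative, cheaper than $Y$, and within distance $2C+1$ of $Y$. This contradicts the termination of the search. □

## 5. CONCLUSION

The hardness of evading combinations of linear classifiers follows from one fact: two components, joined in either way, can hide a single negative instance anywhere in the cube. Exhaustive search over the cheap instances is therefore optimal in the worst case.

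Requiring consistent signs separates the two classes. Conjunctions of two components remain hard for every constant factor, while disjunctions of $C$ components can be evaded within a factor of $C(C+1)$. We have not determined the best factor in the latter case. As in [7], the lower bounds concern the worst case and do not certify the security of any particular trained classifier.
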